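# The worst-case cost of restarted iterative perturbation theory on Hermitian pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative perturbation theory (IPT) diagonalizes a near-diagonal matrix by fixed-point iteration. Its authors proposed to reach larger perturbations by restarting it along a path. We show that, on Hermitian pencils $A+tV$ of size $n\ge4$ with simple spectrum, the worst-case cost of this scheme is of order $\min\{\kappa,n\sqrt\kappa\}$. Here $\kappa\ge1$ is the norm of the total perturbation divided by the smallest gap along the path. An explicit step rule attains the bound. The lower bound holds for all steps and all real diagonal partitions, provided the computed fixed points are not linearly unstable and nonstandard partitions are charged for their convergence rate. Restarted Rayleigh–Schrödinger series need only $\mathcal O(n^2\log(2+\kappa/n^2))$ stages. We also give real symmetric $4\times4$ pencils for which the series has radius $1/2$, while the IPT iterates blow up at arbitrarily small coupling. All results assume exact arithmetic, restarts from exact eigenvectors, and no acceleration.

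## 1. Introduction

How many times must a perturbative eigensolver be restarted to cross a large perturbation? Kenmoe, Kriemann, Smerlak and Zadorin [1] compute all eigenvectors of $D+\Delta$, with $D$ diagonal, by iterating a quadratic map. They prove convergence when $\|G\|\|\Delta\|<3-2\sqrt2$, where $G$ is the matrix of inverse gaps of $D$. For larger perturbations they suggest cutting $\Delta$ into $Q$ equal pieces and rediagonalizing after each one (see also [2]). We determine how far this idea can extend their method for Hermitian matrices.

Let $\delta$ be the smallest eigenvalue gap along the path, and let $\kappa$ be the norm of the total perturbation divided by $\delta$. Hilbert's inequality gives $\|G\|\le\pi/\delta$ [4], so the theorem of [1] shows that $\mathcal O(\kappa)$ restarts suffice. With equal steps, this order cannot be improved.

We first show that adaptive steps reduce the number of restarts to $\mathcal O(\min\{\kappa,n\sqrt\kappa\})$. Our main result is a matching lower bound, for all $n\ge4$ and $\kappa\ge1$, on continuations whose fixed points are not linearly unstable. It also covers another remedy proposed in [1], a different choice of $D$. Any real diagonal matrix may be used at each restart, as long as slow convergence is included in the cost.

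The examples in [1, 2] suggest that IPT usually converges on a larger domain than the Rayleigh–Schrödinger (RS) series. In the worst case the comparison is reversed. For fixed $n\ge4$ and large $\kappa$, restarted RS series always succeed in $\mathcal O(\log\kappa)$ stages, whereas IPT can require order $\sqrt\kappa$. For an irreducible $4\times4$ example with the usual partitions, we prove this without any stability assumption, by showing that the iterates escape to infinity.

We know of no earlier lower bound for restarted IPT. For Newton-based eigenpair tracking, the number of steps has been bounded by integrals of a condition number, which for Hermitian matrices is proportional to an inverse gap [5, 6]. The closest precedent for our upper bound is due to Chiang, Xu and Somma [7]. They bound the length of a ground-state path by the inverse square root of the gap, using second derivatives and the Cauchy–Schwarz inequality. We apply their idea to the whole spectrum, together with a rescaled form of Stewart's contraction argument [8]. The $4\times4$ example exploits a failure of size consistency, a familiar concern in quantum chemistry [9]. Choosing steps from the distance to complex singularities, as we do for the RS series, is established practice in path tracking [10].

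After fixing the model (section 2), we prove the upper bound (section 3) and present the $4\times4$ example (section 4). The general lower bound is in section 5 and the comparison with RS theory in section 6. Two auxiliary lemmas are proved in Appendix A.

## 2. Definitions and notations

Vectors are written in bold face. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\mathcal D(B)$ for the diagonal part of $B$. A scalar added to a matrix stands for a multiple of the identity.

Consider a partition $B=D+\Delta$, where $D=\operatorname{diag}(d_j)$ has distinct entries. Put $(\mathbf g_i)_j=(d_j-d_i)^{-1}$ for $j\ne i$ and $(\mathbf g_i)_i=0$. On the affine chart $z_i=1$, the IPT map of [1] is
$$
\mathbf f_i(\mathbf z)=\mathbf e_i+\mathbf g_i\circ\big(\mathbf z(\Delta\mathbf z)_i-\Delta\mathbf z\big)
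=\mathbf z-\mathbf g_i\circ\big(B\mathbf z-(B\mathbf z)_i\mathbf z\big). \tag{1}
$$
Its fixed points are the eigenvectors of $B$ in the chart. At a fixed point with eigenvalue $\lambda$, its differential is
$$
J\mathbf v=\mathbf v-\mathbf g_i\circ\big((B-\lambda)\mathbf v-(B\mathbf v)_i\mathbf z\big),\qquad v_i=0. \tag{2}
$$
The eigenvalues of $J$ are the *multipliers*. The full-spectrum map $F$ applies $\mathbf f_i$ to the $i$-th column of a matrix $Z$, and IPT iterates $F$ from $Z=I$.

**Definition 2.1.** A *pencil* is a family of Hermitian $n\times n$ matrices $M(t)=A+tV$, $0\le t\le T$, with $V\neq0$ and simple eigenvalues $\lambda_1(t)<\dots<\lambda_n(t)$. Its gaps and its *condition number* $\kappa$ are
$$
\gamma_k=\lambda_{k+1}-\lambda_k,\qquad \gamma=\min_k\gamma_k,\qquad \delta=\min_t\gamma(t),\qquad \kappa=T\|V\|/\delta .
$$

Let $U(t)$ be a unitary matrix of eigenvectors $\mathbf u_k(t)$, and write $V_{jk}(t)=\langle\mathbf u_j(t),V\mathbf u_k(t)\rangle$.

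**Definition 2.2.** A *stage* $[s,t]$, of length $h=t-s>0$, applies IPT to
$$
B=U(s)^*M(t)U(s)=\operatorname{diag}(\lambda_j(s))+h\,\big(V_{jk}(s)\big)
$$
with some real diagonal $D$ having distinct entries. The two *standard* partitions are $D=\operatorname{diag}(\lambda_j(s))$ and $D=\mathcal D(B)$. A *continuation* is a subdivision of $[0,T]$ into stages.

Reordering or rescaling the eigenvectors only conjugates the maps (1). Rescaling $t$ or $M$ changes neither these maps nor $\kappa$.

**Definition 2.3.** A stage, together with a full-rank fixed point $Z$ of $F$, is *admissible* if the largest modulus $r$ of the multipliers at the columns of $Z$ is at most $1$. Its *cost* is
$$
W=1\ \text{ for a standard partition},\qquad W=\frac1{1-r}\in[1,\infty]\ \text{ otherwise}.
$$
The cost of a continuation is the sum of the costs of its stages.

Multipliers also determine the convergence domains in [1]. Up to an additive constant, $1/(1-r)$ is the asymptotic number of iterations needed to reduce the error by a factor $e$. The charge accounts for partitions that trade speed for stability; for example, enlarging $D$ amounts to under-relaxation [3].

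The definition favors IPT in two ways. It does not require the orbit of $I$ to reach $Z$, and it charges a standard stage one unit however slowly that stage converges.

## 3. Convergence with adaptive steps

In this section we normalize $T=\|V\|=1$, so that $\kappa=1/\delta$.

### 3.1. A sufficient condition for one stage

Write $\lambda_{jk}=|\lambda_j-\lambda_k|$. Let $X$ have zero diagonal and off-diagonal entries $X_{jk}=V_{jk}/\sqrt{\lambda_{jk}}$. Define
$$
\xi=\frac{\|X\|_F}{\sqrt\gamma},\qquad
\eta=\max_k\frac{|V_{k+1,k+1}-V_{kk}|}{\gamma_k},\qquad
\mu=\max\{\xi,\eta\}.
$$
For distinct $i,j,k$, the triangle inequality gives
$$
\frac{\lambda_{jk}}{\lambda_{ij}\lambda_{ik}}\le\frac2\gamma. \tag{3}
$$

**Lemma 3.1.** *Suppose that $h\mu(s)\le1/10$ or $h\le\gamma(s)/10$, and take $D=\operatorname{diag}(\lambda_j(s))$. Then IPT converges from $I$ to a full-rank fixed point with $r\le1/2$. After $k$ iterations, each column has error at most $2^{-k}$.*

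*Proof.* Fix $i$. With indices different from $i$, put
$$
\Gamma=\operatorname{diag}(\lambda_{ij}^{-1}),\quad S=\operatorname{diag}(\operatorname{sign}(\lambda_j-\lambda_i)),\quad \mathbf b=(V_{ji}),\quad E=(V_{jk}).
$$
Write the free coordinates of $\mathbf z$ as $(\gamma\Gamma)^{1/2}\mathbf y$, and note that $\|\gamma\Gamma\|\le1$. The map (1) becomes
$$
\mathbf y\mapsto hS\big((\mathbf c^*\mathbf y)\,\gamma\Gamma\mathbf y-\mathbf c-\widetilde E\mathbf y\big),
\qquad
\mathbf c=(\Gamma/\gamma)^{1/2}\mathbf b,\quad \widetilde E=\Gamma^{1/2}(E-V_{ii})\Gamma^{1/2}.
$$
On the unit ball, both its norm and its Lipschitz constant are at most $h(2\|\mathbf c\|+\|\widetilde E\|)$.

We have $\|\mathbf c\|\le\xi$. The diagonal of $\widetilde E$ is bounded by $\eta$, and by (3) its off-diagonal part has Frobenius norm at most $\sqrt2\,\xi$. We also have $\|\mathbf c\|\le1/\gamma$ and $\|\widetilde E\|\le2/\gamma$. Hence
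$$
h(2\|\mathbf c\|+\|\widetilde E\|)\le h\min\{(3+\sqrt2)\mu,\ 4/\gamma\}\le\tfrac12 .
$$
The Banach fixed-point theorem gives the stated convergence and the bound on $r$.

The off-diagonal entries of the limit have modulus at most $1/2$, so no two of its columns are collinear. They are eigenvectors of a matrix with simple spectrum, and are therefore independent. ∎

### 3.2. The number of stages

> **Algorithm 1.** Adaptive continuation.
> 1. Set $s\leftarrow0$.
> 2. Compute $\gamma(s)$ and $\mu(s)$ from the current eigenvalues and the entries $V_{jk}(s)$.
> 3. Set $h\leftarrow\min\{1-s,\ \tfrac1{10}\max\{\gamma(s),1/\mu(s)\}\}$.
> 4. Run the stage $[s,s+h]$ with $D=\operatorname{diag}(\lambda_j(s))$ and normalize the eigenvectors.
> 5. Set $s\leftarrow s+h$. If $s<1$, return to line 2.

Line 2 takes $\mathcal O(n^2)$ operations and does not require knowing $\kappa$.

**Theorem 3.2.** *On every pencil, Algorithm 1 uses at most $1+\min\{10\kappa,\,30n\sqrt\kappa\}$ stages. Each of them converges as in Lemma 3.1.*

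*Proof.* Every stage except the last has length at least $\delta/10$, which gives the first bound. For the second, we show that each such stage contributes a fixed amount to $\int\mu$, and then bound this integral.

Choose phases so that $\langle\mathbf u_k,\mathbf u_k'\rangle=0$. Then $\mathbf u_k'=\sum_{j\ne k}V_{jk}\mathbf u_j/(\lambda_k-\lambda_j)$, which yields the equations of level dynamics [11]:
$$
\lambda_k'=V_{kk},\qquad \lambda_k''=2\sum_{j\ne k}\frac{|V_{jk}|^2}{\lambda_k-\lambda_j}, \tag{4}
$$
$$
V_{jk}'=V_{jk}\frac{V_{jj}-V_{kk}}{\lambda_k-\lambda_j}
+\sum_{l\ne j,k}V_{jl}V_{lk}\Big(\frac1{\lambda_j-\lambda_l}+\frac1{\lambda_k-\lambda_l}\Big)\qquad(j\ne k).
$$
Since $|\lambda_{jk}'|\le\eta\lambda_{jk}$, inequality (3) gives
$$
|X_{jk}'|\le\tfrac32\eta|X_{jk}|+2\sqrt{2/\gamma}\,\sum_l|X_{jl}||X_{lk}|.
$$
Together with $|\gamma'|\le\eta\gamma$, this implies $|\xi'|\le2\eta\xi+2\sqrt2\,\xi^2$ almost everywhere. From (4),
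$$
|\gamma_k''|\le2\|X\|_F^2,\qquad \sum_k|\gamma_k''|\le4\|X\|_F^2. \tag{5}
$$
As $\eta=\max_k|\gamma_k'/\gamma_k|$, we get $|\eta'|\le2\xi^2+\eta^2$. Thus the Lipschitz function $\mu$ satisfies $|\mu'|\le5\mu^2$ almost everywhere.

A stage other than the last contains the interval $[s,s+1/(10\mu(s))]$. On this interval $1/\mu\le3/(2\mu(s))$, so the stage contributes at least $1/15$ to $\int_0^1\mu$.

Now put $\Psi=\sum_k(2k-n-1)\lambda_k$. By (4),
$$
|\Psi'|\le\frac{n^2}2,\qquad \Psi''=4\sum_{j<k}(k-j)|X_{jk}|^2\ge2\|X\|_F^2.
$$
Hence $\int_0^1\|X\|_F^2\le n^2/2$ and $\int_0^1\xi^2\le n^2\kappa/2$. Integration by parts, (5) and $|\gamma_k'|\le2$ give
$$
\int_0^1\eta^2\le\sum_k\Big(\int_0^1\frac{\gamma_k''}{\gamma_k}-\Big[\frac{\gamma_k'}{\gamma_k}\Big]_0^1\Big)
\le\big(2n^2+4(n-1)\big)\kappa\le3n^2\kappa .
$$
By the Cauchy–Schwarz inequality, $\int_0^1\mu\le2n\sqrt\kappa$. ∎

## 4. Divergence in an explicit $4\times4$ example

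We combine two copies of the two-dimensional example of [1], on different energy scales:
$$
L(t)=\begin{pmatrix}0&t\\t&1\end{pmatrix},\qquad
M(t)=L(t)\otimes I-\delta\,I\otimes L(t),\qquad 0\le t\le T=10^{-2}. \tag{6}
$$
For $0<\delta\le10^{-7}$, this pencil is irreducible, its smallest gap is $\delta$, and $\kappa=(1+\delta)/(100\delta)$.

**Theorem 4.1.** *The RS series at $t=0$ for the eigenvectors of (6) does not depend on $\delta$ and has radius of convergence $1/2$. On every stage of length $h\ge11\sqrt\delta$, with either standard partition, the IPT iterates starting from $I$ tend to infinity.*

Thus any convergent continuation with standard partitions has at least $\sqrt\kappa/111$ stages. Taking $s=0$ shows that IPT need not converge on any fixed fraction of the RS disk.

*Proof.* The eigenvector matrix with unit diagonal is $Z_L\otimes Z_L$, where $Z_L$ is that of $L(t)$. The off-diagonal entries of $Z_L$ are $\pm(1-\sqrt{1+4t^2})/(2t)$. This proves the first claim.

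In a suitably oriented eigenbasis of $L(s)$, the matrix $L(t)$ is a scalar plus
$$
\frac{1+4st}{\sqrt{1+4s^2}}\,L(\varepsilon),\qquad \varepsilon=\frac h{1+4st}.
$$
Let $\mathbf f$ be the map (1) for the first column of $M(\varepsilon)$, with $D=\mathcal D(M(\varepsilon))$. By (1), the stage iterates $(1-\alpha)\,\mathrm{id}+\alpha\mathbf f$ on this column. Here $\alpha=1$ or $\alpha=(1+4st)/(1+4s^2)$, according to the partition. Our assumptions give
$$
1\le\alpha\le1+10^{-4},\qquad \varepsilon^2\le10^{-4},\qquad K:=\varepsilon^2/\delta\ge100 .
$$
In the coordinates $\mathbf z=(1,-\varepsilon x/\delta,-\varepsilon y,\varepsilon^2p/\delta)$, the map $\mathbf f$ reads
$$
\hat x=K\big(x(y-x)-p\big)+\delta,\qquad
\hat y=1-\varepsilon^2\big(y(y-x)+p\big),\qquad
\hat p=\frac{x+\varepsilon^2(x-y)p-\delta^2y}{1-\delta}.
$$
Denote the next iterate by $(x_+,y_+,p_+)$, so that $x_+=\alpha\hat x+(1-\alpha)x$, and similarly for $y$ and $p$. In particular $|x_+|\ge|\hat x|-10^{-4}|x|$.

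Consider the region
$$
\mathcal E=\{|x|\ge5,\ |y|\le|x|/4,\ |p|\le2|x|\}.
$$
There $|x(y-x)-p|\ge0.35x^2$, so $|x_+|\ge34x^2$, while $|y_+|,|p_+|\le x^2$. Hence $\mathcal E$ is invariant and its orbits tend to infinity. It remains to show that our orbit enters $\mathcal E$.

In the box $|x|\le5$, $|y-1|\le0.01$, $|p|\le6$, the formulas give
$$
|y_+-1|\le0.01,\qquad |p_+-x|\le10^{-3}(|x|+|p|+\delta). \tag{7}
$$
The first iterate is $(\alpha\delta,\alpha,0)$. Whenever $\delta\le x\le1/2$, $|y-1|\le0.01$ and $|p|\le x/10$, we have $x_+\ge38x$ and $|p_+|\le1.01x\le x_+/10$. The orbit therefore reaches a point with
$$
x>1/2,\qquad |y-1|\le0.01,\qquad |p|\le x/10 .
$$
If $x\ge5$, this point is in $\mathcal E$. Otherwise, by (7), the next point has $0.49\le p\le5.01$, and it lies either in $\mathcal E$ or in the box. In the latter case it satisfies
$$
\hat x\le K(y^2/4-0.49)+\delta\le-23,
$$
and (7) places the following point in $\mathcal E$. ∎

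## 5. A lower bound for all real partitions

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For every $n\ge4$ and $\kappa\ge1$, there is a real symmetric $n\times n$ pencil with condition number $\kappa$ on which every continuation by admissible stages costs at least*
$$
c\,\min\{\kappa,\ n\sqrt\kappa\}.
$$

The proof surrounds each eigenvalue curve by two copies at distance $\delta$. Stability then forces the curve to be nearly straight during a stage. We arrange that some curve is bending at every moment, using order $n^2$ successive avoided crossings.

### 5.1. Multipliers and secant lines

If a pencil is a direct sum, then $B=\bigoplus B_l$ and $D=\bigoplus D_l$ at every stage. Since the spectrum is simple, the $i$-th column of a fixed point is supported in the block containing $i$. At a full-rank fixed point, each eigenvalue is carried by exactly one column.

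**Lemma 5.2.** *In an admissible stage, suppose that column $i$ carries the eigenvalue $\lambda$ and that $i$ is not in block $l$. Then the eigenvalues of*
$$
J_l=I-(D_l-d_i)^{-1}(B_l-\lambda)
$$
*are multipliers. If $|\theta|<1/r$ or $\theta=1$, then $(1-\theta)d_i+\theta\lambda$ is not an eigenvalue of $(1-\theta)D_l+\theta B_l$.*

*Proof.* A vector $\mathbf v$ supported in block $l$ has $(B\mathbf v)_i=0$. By (2), $J$ therefore restricts to $J_l$ on this block. Moreover,
$$
(1-\theta)(D_l-d_i)+\theta(B_l-\lambda)=(D_l-d_i)(I-\theta J_l),
$$
which is invertible for $|\theta|<1/r$. It is invertible at $\theta=1$ because $B$ has simple spectrum. ∎

We first apply this to two-dimensional blocks. The computation is the two-dimensional case of optimal diagonal scaling [12].

**Lemma 5.3.** *Suppose that a pencil has direct summands $C(t)$ and $C(t)+\delta$, where, up to a constant scalar,*
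$$
C(t)=\begin{pmatrix}0&w\\w&t-\tau\end{pmatrix},\qquad w\ge\delta .
$$
*Then every admissible stage with $|s-\tau|\le w$ satisfies*
$$
\delta W\ge\frac{h^2}{10(3w+h)} .
$$

*Proof.* The gap of $C(t)$ is $g(t)=\sqrt{(t-\tau)^2+4w^2}$. In the eigenbasis of $C(s)$, the off-diagonal entry of $C(t)$ has modulus $\beta=hw/g(s)$. Since $\beta^2\ge h^2/5$ and $g:=g(t)\le3w+h$, it suffices to prove $\beta^2\le2\delta gW$.

Let column $i$ carry the lower eigenvalue $\lambda$ of $C(t)$, and let block $l$ be the shifted copy. The matrix $N=B_l-\lambda$ has eigenvalues $\delta$ and $g+\delta$. Put $\Gamma=(D_l-d_i)^{-1}$. Then $\Gamma N$ is similar to the invertible Hermitian matrix $N^{1/2}\Gamma N^{1/2}$. By Lemma 5.2, its eigenvalues $\nu_1,\nu_2$ lie in $[1-r,1+r]$. They are therefore positive, and so is $\Gamma$. Hence
$$
1-r\le1-r^2\le\frac{4\nu_1\nu_2}{(\nu_1+\nu_2)^2}
=\frac{4\Gamma_{11}\Gamma_{22}\det N}{(\Gamma_{11}N_{11}+\Gamma_{22}N_{22})^2}
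\le\frac{\det N}{N_{11}N_{22}}\le\frac{2\delta g}{\beta^2}.
$$
This proves the claim for nonstandard partitions.

For a standard partition, one entry of $\Gamma$ equals $1/\delta$, say $\Gamma_{11}$. Since $\|\Gamma^{1/2}N\Gamma^{1/2}\|\le2$, we get $N_{11}\le2\delta$. The matrix $N-\delta$ is positive semidefinite, of rank one and trace $g$. Thus $\beta^2=(N_{11}-\delta)(N_{22}-\delta)\le\delta g$. ∎

**Remark 5.4.** Take the pencil $C\oplus(C+\delta)$ with $w=\delta$, $\tau=0$ and $T=1$. An admissible first stage with a standard partition has $h\le13\delta$. With equal steps, at least $\kappa/13$ such stages are needed.

For larger blocks we use three copies.

**Lemma 5.5.** *Suppose that a pencil has direct summands $H-\delta$, $H$ and $H+\delta$, and that all gaps of $H$ exceed $2\delta$. In an admissible stage, let $B_0,D_0$ be the blocks belonging to $H$. Let $\nu_k(\theta)$ be the $k$-th smallest eigenvalue of $(1-\theta)D_0+\theta B_0$. Then*
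$$
|\nu_k(0)+\nu_k(1)-2\nu_k(\tfrac12)|\le4\delta W,\qquad
|\nu_k(-1)+\nu_k(1)-2\nu_k(0)|\le4\delta W .
$$

*Proof.* We may assume $W<\infty$. Let column $i_\pm$ carry the eigenvalue $\nu_k(1)\pm\delta$, and put
$$
\ell_k^\pm(\theta)=(1-\theta)d_{i_\pm}+\theta(\nu_k(1)\pm\delta).
$$
By Lemma 5.2, these lines meet none of the curves $\nu_j$ on $(-1/r,1/r)\cup\{1\}$. By continuity, $\ell_k^-<\nu_k<\ell_k^+$ on this interval, and the weak inequalities hold on $[-1,1]$. The width $\omega=\ell_k^+-\ell_k^-$ is affine, with $\omega(1)=2\delta$.

We claim that $\omega(0)\le2\delta W$. For a nonstandard partition and $r<\rho<1$,
$$
2\delta=(1-\rho)\,\omega(0)+\rho\,\omega(1/\rho)\ge(1-\rho)\,\omega(0).
$$
Letting $\rho\downarrow r$ proves the claim in this case.

For a standard partition, the outer blocks of $D$ are $D_0\pm\delta$. The inequalities $\nu_k<\ell_k^+<\nu_{k+1}$ hold at $\theta=1$, and hence at $\theta=0$. So the numbers $\ell_k^+(0)$ list the entries of $D_0+\delta$ in increasing order, and $\ell_k^+(0)=\nu_k(0)+\delta$. Likewise $\ell_k^-(0)=\nu_k(0)-\delta$, and $\omega(0)=2\delta$.

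It follows that $\omega(\frac12)\le2\delta W$ as well. On any subinterval of $[-1,1]$, the midpoint value of $\nu_k$ and the mean of its endpoint values both lie between the midpoint values of $\ell_k^-$ and $\ell_k^+$. Apply this to $[0,1]$ and $[-1,1]$. ∎

### 5.2. A pencil with many avoided crossings

We use two crossing bands of levels, as in the Demkov–Ostrovsky model [13], with slightly different spacings. Let $a_j=j(m+1)$ for $0\le j<m$ and $b_k=km$ for $-m\le k<m$. Define the $3m\times3m$ matrix
$$
H(t)=\begin{pmatrix}\operatorname{diag}(a_j)&\mathbf 1\mathbf 1^T\\ \mathbf 1\mathbf 1^T&\operatorname{diag}(b_k+t)\end{pmatrix},\qquad 0\le t\le m^2, \tag{8}
$$
whose off-diagonal blocks consist of ones. In this subsection, $\lambda_k$, $\gamma_k$, $\mathbf u_k$ and $V=0\oplus I$ refer to $H$.

Lemma A.1 shows that (8) has the following properties for all sufficiently large $m$.

* **(H1)** All gaps are at least $1$. Of any two consecutive gaps, one is at least $m/4$.
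* **(H2)** If $0<h=t-s\le m/16$, there is an index $p$ such that $\gamma_p(s)\le3$, $\gamma_p(t)\ge(h+3)/3$, and
$$
|\langle\mathbf u_q(s),\mathbf u_{p+1}(t)\rangle|\ge\frac h{3(h+3)}\qquad\text{for }q=p,\ p+1 .
$$

Put $c_0=10^{-6}$. Fix an integer $m_0\ge3/c_0$ such that these properties hold for $m\ge m_0$.

**Proposition 5.6.** *Let $m\ge m_0$ and $\delta\le1/3$. Suppose that a pencil has direct summands $H-\delta$, $H$ and $H+\delta$, with $H$ as in (8). Then every admissible stage with $h\le c_0m$ satisfies*
$$
\delta W\ge c_0\,\frac{h^2}{h+3}.
$$

*Proof.* Put $\phi=h^2/(h+3)\le h$, and suppose that $\delta W<c_0\phi$. We express the middle block in the coordinates of (8). Then $B_0=H(t)$, while $D_0$ has simple spectrum and eigenvectors $\mathbf u_q(s)$, in an order that we do not yet know.

For a Hermitian matrix $Y$, let $S_k(Y)$ be the sum of its $k$ smallest eigenvalues and $P_k(Y)$ the corresponding spectral projection. Define
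$$
\Theta_k=S_k(D_0+H(t))-S_k(D_0)-S_k(H(t)).
$$

*Step 1: two estimates for $\Theta_k$.* The first inequality of Lemma 5.5 says that
$$
|\Theta_k-\Theta_{k-1}|\le4\delta W. \tag{9}
$$
The second, together with $\nu_{k+1}(-1)\ge\nu_k(-1)$, shows that the $k$-th gap of $D_0$ is at least $\gamma_k(t)/2-4\delta W$.

If $\gamma_k(t)\ge16\delta W$, the $k$-th gaps of $D_0$ and $H(t)$ are therefore both at least $\gamma_k(t)/4$. Apply Lemma A.2 to each of these matrices, with a projection $P$ that attains $S_k(D_0+H(t))$. Adding the results and using the triangle inequality gives
$$
\Theta_k\ge\frac{\gamma_k(t)}{16}\,\|P_k(D_0)-P_k(H(t))\|_F^2\qquad\text{if }\gamma_k(t)\ge16\delta W. \tag{10}
$$

*Step 2: wide gaps.* Call $k$ *wide* if $k\in\{0,3m\}$ or $\gamma_k(s)\ge m/4$. By (H1), one of any two consecutive indices is wide.

Let $k$ be wide, with $0<k<3m$. Then $\gamma_k\ge m/8$ on $[s,t]$. The commutator $[V,H]$ has squared Frobenius norm $4m^2$, and its entries in the eigenbasis are $(\lambda_b-\lambda_a)V_{ab}$. By (4), throughout $[s,t]$,
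$$
|S_k(H)''|=2\sum_{a\le k<b}\frac{|V_{ab}|^2}{\lambda_b-\lambda_a}\le\frac{4m^2}{(m/8)^3}=\frac{2048}m .
$$
Since $S_k(H)'=\operatorname{tr}(P_k(H)V)$, Taylor's theorem gives
$$
\operatorname{tr}\big(P_k(H(s))H(t)\big)-S_k(H(t))\le1024\,h^2/m. \tag{11}
$$
Lemma A.2 now yields
$$
\|P_k(H(s))-P_k(H(t))\|_F\le128\,h/m<\sqrt2-1. \tag{12}
$$

*Step 3: the order of the entries of $D_0$.* Call a wide index $k$ *aligned* if $P_k(D_0)=P_k(H(s))$. The indices $0$ and $3m$ are aligned, with $\Theta_k=0$. For any other aligned index, use $P_k(D_0)$ as a trial projection for $S_k(D_0+H(t))$ and apply (11). In both cases,
$$
\Theta_k\le1024\,h^2/m. \tag{13}
$$

If a wide index $k$ is not aligned, then $P_k(D_0)$ and $P_k(H(s))$ are distinct commuting projections of equal rank. Their Frobenius distance is at least $\sqrt2$. Since $\gamma_k(t)\ge m/8\ge16\delta W$, inequalities (10) and (12) give $\Theta_k\ge m/128$.

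The smallest such $k$ lies within distance two of an aligned index. Hence (9) and (13) imply
$$
\frac m{128}\le\frac{1024h^2}m+8\delta W\le1032\,c_0^2\,m,
$$
which is false. So every wide index is aligned.

*Step 4: the current crossing.* Take $p$ from (H2). It is not wide, so $p-1$ and $p+1$ are wide and aligned. The range of $P_p(D_0)$ therefore contains $\mathbf u_p(s)$ or $\mathbf u_{p+1}(s)$. On the other hand, $P_p(H(t))$ annihilates $\mathbf u_{p+1}(t)$. By (H2),
$$
\|P_p(D_0)-P_p(H(t))\|_F\ge\frac h{3(h+3)},\qquad \gamma_p(t)\ge\frac{h+3}3\ge16\delta W .
$$
Thus (10) gives $\Theta_p\ge\phi/432$. But $h+3\le2c_0m$, so (9) and (13), the latter at $k=p-1$, give
$$
\Theta_p\le\frac{1024h^2}m+4\delta W\le2052\,c_0\,\phi<\frac\phi{432}.
$$
This is a contradiction. ∎

### 5.3. Proof of Theorem 5.1

Put $m=\lfloor\min\{n/13,\sqrt{\kappa/3}\}\rfloor$. In both cases below, we pad the pencil to size $n$ with constant $1\times1$ blocks, far from each other and from the rest of the spectrum.

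*Case $m<m_0$.* Take $C\oplus(C+\delta)$ from Lemma 5.3, with $w=T=1$, $\tau=0$ and $\delta=1/\kappa$. Its condition number is $\kappa$. Every admissible stage has $W\ge\kappa h^2/40$. Since $W\ge1$, it follows that $W\ge\sqrt W\ge h\sqrt{\kappa/40}$. The total cost is at least $\sqrt{\kappa/40}$. This suffices, because $\min\{n,\sqrt\kappa\}\le13m_0$.

*Case $m\ge m_0$.* Set $T=m^2$ and $\delta=m^2/\kappa\le1/3$. Take the direct sum of $H-\delta$, $H$, $H+\delta$ and the pairs $C_l$, $C_l+\delta$, where
$$
C_l(t)=E_l+\begin{pmatrix}0&m\\m&t-lm\end{pmatrix},\qquad 1\le l\le m .
$$
Choose the scalars $E_l$ so that the spectrum of each pair stays at distance at least $1$ from all other eigenvalues. This pencil has size $13m\le n$, smallest gap $\delta$, and condition number $\kappa$.

Proposition 5.6 applies to stages with $h\le c_0m$. For a longer stage, choose $l$ with $|s-lm|\le m$. Lemma 5.3 then gives $\delta W\ge c_0h/40$. With $c_1=c_0/40$, every admissible stage therefore satisfies
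$$
W\ge\max\Big\{1,\ \frac{c_1h^2}{\delta(h+3)}\Big\}\ge\frac{c_1h}{2\sqrt\delta}.
$$
For the last inequality, use the geometric mean of the two terms when $h\le3$, and the second term when $h>3$.

Summing over the stages gives a cost of at least $c_1m^2/(2\sqrt\delta)=\frac12c_1m\sqrt\kappa$. Since $m\ge\min\{n,\sqrt\kappa\}/26$, the theorem follows. ∎

The pencils just constructed are reducible. The next statement shows that, when partitions and fixed points are kept bounded, the lower bound persists on an open set of pencils.

**Corollary 5.7.** *Fix a pencil constructed above and a number $R_0$. For every sufficiently close Hermitian pencil, each continuation by admissible stages with $\|D\|,\|Z\|\le R_0$ costs at least $\frac c2\min\{\kappa,n\sqrt\kappa\}$.*

*Proof.* In both cases we proved an inequality $W\ge ah$ for all admissible stages, with $aT\ge c\min\{\kappa,n\sqrt\kappa\}$. Suppose that a sequence of pencils converges to the given one, and that each has an admissible stage with $W<ah/2$ and $\|D\|,\|Z\|\le R_0$. These stages have $h>2/a$.

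Pass to a subsequence with a fixed type of partition, along which $s,t,U(s),D,Z$ and $r$ converge. The columns of the limit of $Z$ are eigenvectors with distinct eigenvalues, so this limit has full rank.

For column $i$, carrying the eigenvalue $\lambda$, consider
$$
q(\theta)=\det(I-\theta J)\prod_{j\ne i}(d_j-d_i).
$$
By (2), its coefficients are polynomials in the entries of $B$, $D$ and $Z$. It has no zeros in $|\theta|<1$. Its value $q(1)$ is the determinant of $B-\lambda$ on $\mathbb C^n/\mathbb C\mathbf z$, and this has a nonzero limit. By Hurwitz's theorem, $q(0)$ also has a nonzero limit.

The limit of $D$ therefore has distinct entries, and the differentials converge. We obtain an admissible stage of the original pencil with $W\le ah/2$, a contradiction. ∎

## 6. Comparison with restarted Rayleigh–Schrödinger series

An RS stage expands the eigenvectors of $M(s+h)$ in powers of $h$. We use the same normalization as IPT, namely $\langle\mathbf u_i(s),\mathbf z_i\rangle=1$.

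**Theorem 6.1.** *Every pencil can be traversed in $\mathcal O(n^2\log(2+\kappa/n^2))$ RS stages, with an absolute implied constant. At each stage, truncation at order $k$ leaves an error of at most $2^{-k}$ in every eigenvector.*

*Proof.* Normalize $T=\|V\|=1$. The discriminant $\operatorname{disc}(\tau)=\prod_{j<k}(\lambda_j(\tau)-\lambda_k(\tau))^2$ is a nonzero polynomial of degree at most $n(n-1)$ in $\tau\in\mathbb C$. Let $R(s)$ be the distance from $s\in[0,1]$ to its nearest root.

For $|\tau-s|<\delta/2$, the Bauer–Fike theorem and continuity place the eigenvalues of $M(\tau)$ in $n$ disjoint disks, one in each. Thus $R(s)\ge\delta/2$.

Let $\zeta$ run over the roots in the open upper half-plane, with multiplicity, and put $\mathcal B(\tau)=\prod_\zeta(\tau-\zeta)/(\tau-\bar\zeta)$. We claim that, away from the roots, the eigenprojections of $M(\tau)$ satisfy
$$
\|\Pi_i(\tau)\|\le|\mathcal B(\tau)|^{-1/2},\qquad \operatorname{Im}\tau>0. \tag{14}
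$$
The function $\varphi=\max_i\log\|\Pi_i\|+\frac12\log|\mathcal B|$ is single-valued and subharmonic away from the roots. The formula $\Pi_i=\prod_{j\ne i}(M-\lambda_j)/(\lambda_i-\lambda_j)$ shows that locally $\|\Pi_i\|=\mathcal O(|\operatorname{disc}|^{-1/2})$. So $\varphi$ is bounded above near each $\zeta$ and extends subharmonically across it.

By Rellich's theorem [14, Ch. II, §6.1], the eigenprojections of a Hermitian analytic family extend holomorphically near every real point and are orthogonal on the real axis. Apply this to $M(\tau)$, and also to $V+\tau^{-1}A$ near $\tau=\infty$. It shows that $\varphi$ tends to $0$ at every point of $\mathbb R\cup\{\infty\}$. The maximum principle gives (14).

Define
$$
\sigma(s)=\frac2{R(s)}+\sum_\zeta\frac{\operatorname{Im}\zeta}{|s-\zeta|^2}.
$$
If $|\tau-s|\le1/\sigma(s)$ and $\operatorname{Im}\tau\ge0$, then $|\tau-\zeta|\ge|s-\zeta|/2$, and
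$$
|\mathcal B(\tau)|^{-2}=\prod_\zeta\Big(1+\frac{4\operatorname{Im}\tau\operatorname{Im}\zeta}{|\tau-\zeta|^2}\Big)\le e^{16}.
$$
Using $M(\bar\tau)=M(\tau)^*$, we get $\|\Pi_i\|\le e^4$ on the whole disk $|\tau-s|\le1/\sigma(s)$, where each $\Pi_i$ is holomorphic.

By the Schwarz lemma, $\|\Pi_i(\tau)-\Pi_i(s)\|\le1/2$ for $|\tau-s|\le1/(120\sigma(s))$. On this smaller disk,
$$
\mathbf z_i(\tau)=\frac{\Pi_i(\tau)\mathbf u_i(s)}{\langle\mathbf u_i(s),\Pi_i(\tau)\mathbf u_i(s)\rangle}
$$
is holomorphic and lies within distance $1$ of $\mathbf u_i(s)$. Cauchy's estimate gives the required truncation error for $h\le1/(240\sigma(s))$.

Take steps of this maximal length, shortening the last one. Within a step $\sigma\ge\sigma(s)/4$, so there are at most $1+960\int_0^1\sigma$ stages. The sum over $\zeta$ contributes at most $\pi n^2/2$ to the integral. The set where $1/R>y$ has measure at most $\min\{1,2n^2/y\}$, and therefore
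$$
\int_0^1\frac{ds}{R(s)}\le\int_0^{2\kappa}\min\{1,2n^2/y\}\,dy\le4n^2\log(1+\kappa/n^2).\qquad∎
$$

## 7. Discussion

In the model of section 2, Theorems 3.2 and 5.1 determine the worst-case cost of restarted IPT up to absolute constants, for all $n\ge4$ and $\kappa\ge1$. Adaptive steps improve on the linear bound that follows from [1] precisely when $\kappa$ is much larger than $n^2$. Real repartitioning, which includes constant relaxation, gives no further improvement in order. We have not tried to optimize the constants, and the one in Theorem 5.1 is very small.

The obstruction is a pair of close eigenvalue curves that bend together. Such a pair need not create a nearby branch point, so the RS series can be unaffected. IPT, however, divides the common second-order shift of the two eigenvalues by their small separation. This is the factor $K=\varepsilon^2/\delta$ in section 4.

Our lower bounds do not cover complex partitions, complex paths, or nonstationary acceleration such as Anderson's method. They also leave open the sharp order for $n\le3$. Whether an accelerated form of IPT with bounded memory can match the logarithmic bound of Theorem 6.1 is a natural next question.

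## References

[1] M. Kenmoe, R. Kriemann, M. Smerlak and A. S. Zadorin, *A fast iterative algorithm for near-diagonal eigenvalue problems*, arXiv:2012.14702.

[2] M. Kenmoe, M. Smerlak and A. Zadorin, *Dynamical perturbation theory for eigenvalue problems*, arXiv:2002.12872.

[3] M. Smerlak, *Perturbation theory without power series: iterative construction of non-analytic operator spectra*, arXiv:2105.04972.

[4] H. L. Montgomery and R. C. Vaughan, *Hilbert's inequality*, J. London Math. Soc. (2) 8 (1974).

[5] D. Armentano, *Complexity of path-following methods for the eigenvalue problem*, arXiv:1108.2828.

[6] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker and M. Shub, *A stable, polynomial-time algorithm for the eigenpair problem*, arXiv:1505.03290.

[7] H.-T. Chiang, G. Xu and R. D. Somma, *Improved bounds for eigenpath traversal*, arXiv:1311.7073.

[8] G. W. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Rev. 15 (1973).

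[9] A. Szabo and N. S. Ostlund, *Modern Quantum Chemistry*, McGraw-Hill, 1989.

[10] S. Telen, M. Van Barel and J. Verschelde, *A robust numerical path tracking algorithm for polynomial homotopy continuation*, arXiv:1909.04984.

[11] P. Pechukas, *Distribution of energy eigenvalues in the irregular spectrum*, Phys. Rev. Lett. 51 (1983).

[12] G. E. Forsythe and E. G. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc. 6 (1955).

[13] Yu. N. Demkov and V. N. Ostrovsky, *Crossing of two bands of potential curves*, J. Phys. B 28 (1995).

[14] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1995.

[15] V. Q. Vu and J. Lei, *Minimax sparse principal subspace estimation in high dimensions*, Ann. Statist. 41 (2013).

## Appendix A. Auxiliary lemmas for section 5

**Lemma A.1.** *For all sufficiently large $m$, the family (8) satisfies (H1) and (H2).*

*Proof.* All error terms below are uniform as $m\to\infty$.

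*Reduction to two dimensions.* Let $\mathcal I$ be a closed interval of length $m/2$. Select from each band a diagonal entry closest to its midpoint, say $a_j$ and $b_k+t$. All other diagonal entries are at distance at least $m/4$ from $\mathcal I$, and the spacing within each band is at least $m$. For $\lambda\in\mathcal I$, the sum of $|\lambda-H_{ll}|^{-1}$ over the unselected coordinates is therefore $\mathcal O(m^{-1}\log m)$.

A unit eigenvector $\mathbf u$ with eigenvalue $\lambda$ satisfies
$$
|\lambda-H_{ll}|\,|u_l|\le\|\mathbf u\|_1\qquad\text{for every }l. \tag{15}
$$
If $\lambda\in\mathcal I$, the unselected coordinates thus have $\ell^1$-norm $o(1)\|\mathbf u\|_1$. It follows that $\|\mathbf u\|_1\le2$, and that these coordinates have $\ell^1$-norm $o(1)$. Since $\mathcal I$ is arbitrary, the bound $\|\mathbf u\|_1\le2$ holds for every unit eigenvector.

For $\lambda\in\mathcal I$, the restriction $\bar{\mathbf u}$ to the selected coordinates satisfies
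$$
\|\bar{\mathbf u}\|=1-o(1),\qquad \|(\bar H(t)-\lambda)\bar{\mathbf u}\|=o(1),\qquad
\bar H(t)=\begin{pmatrix}a_j&1\\1&b_k+t\end{pmatrix}.
$$
The gap of $\bar H$ is at least $2$, so $(\lambda,\bar{\mathbf u})$ is within $o(1)$ of a normalized eigenpair of $\bar H$. Orthogonal eigenvectors of $H$ must correspond to different eigenvalues of $\bar H$. Hence $\mathcal I$ contains at most two eigenvalues of $H$, and any two are at distance at least $2-o(1)$. This proves (H1).

*The crossing at time $s$.* The numbers $a_j-b_k=(j-k)m+j$ include every integer in $[0,m^2)$. Choose $j,k$ with $a_j-b_k=\lfloor s\rfloor$, and center $\mathcal I$ at $a_j$.

For $\tau\in[s,t]$, the detuning $x=b_k+\tau-a_j$ lies in $[0,h+1]$, so the same two coordinates are selected throughout. The eigenvalues of $\bar H(\tau)$ lie within $h+2$ of $a_j$. Since $h\le m/16$, no eigenvalue of $H(\tau)$ meets an endpoint of $\mathcal I$. The set of indices of the eigenvalues in $\mathcal I$ is thus constant on $[s,t]$.

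At time $s$, inequality (15) gives $\|\bar{\mathbf u}\|=\mathcal O(1/m)$ for each eigenvector whose eigenvalue lies outside $\mathcal I$. Together, these eigenvectors contribute $\mathcal O(1/m)$ to $\sum_q\|\bar{\mathbf u}_q\|^2=2$. So $\mathcal I$ contains exactly two eigenvalues, $\lambda_p$ and $\lambda_{p+1}$, and
$$
\gamma_p(\tau)=\sqrt{x^2+4}+o(1).
$$
At time $s$ we have $x\le1$, and at time $t$ we have $x\ge h$. This gives both gap estimates in (H2).

The squared second coordinates of the unit eigenvectors of $\bar H$ are $\frac12(1\pm x/\sqrt{x^2+4})$, with the plus sign for the upper eigenvector. Both exceed $1/4$ at time $s$, and the upper one is at least $1/2$ at time $t$. Hence, for $q=p,p+1$,
$$
|\langle\mathbf u_q(s),V\mathbf u_{p+1}(t)\rangle|\ge\frac1{2\sqrt2}-o(1)\ge\frac13 .
$$
Finally,
$$
\big(\lambda_{p+1}(t)-\lambda_q(s)\big)\langle\mathbf u_q(s),\mathbf u_{p+1}(t)\rangle=h\,\langle\mathbf u_q(s),V\mathbf u_{p+1}(t)\rangle,
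$$
and $|\lambda_{p+1}(t)-\lambda_q(s)|\le h+3$. This proves (H2). ∎

The second lemma is a known quantitative form of Ky Fan's minimum principle (see, for example, [15]).

**Lemma A.2.** *Let $Y$ be Hermitian, and let $g\ge0$ be the gap between its $k$-th and $(k+1)$-th eigenvalues. Every orthogonal projection $P$ of rank $k$ satisfies*
$$
\operatorname{tr}(PY)-S_k(Y)\ge\frac g2\,\|P-P_k(Y)\|_F^2 .
$$
*If $g=0$, the projection $P_k(Y)$ may be formed from any $k$ lowest orthonormal eigenvectors.*

*Proof.* Shift $Y$ so that $0$ is the midpoint of the gap, and write $P_k=P_k(Y)$. Then $Y=|Y|(I-2P_k)$ and $|Y|\ge g/2$. Expanding the square gives
$$
\operatorname{tr}\big((P-P_k)Y\big)=\operatorname{tr}\big(|Y|(P-P_k)^2\big)\ge\frac g2\,\|P-P_k\|_F^2 .\qquad∎
$$
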